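# A Short Proof of the Complexity Bound for a Mehrotra-Type Algorithm for $P_*(\kappa)$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Zhang and Zhou studied a feasible Mehrotra-type predictor-corrector algorithm for $P_*(\kappa)$ linear complementarity problems in the neighborhood $\mathcal N_\infty^-(\gamma)$. Under an explicit cap on the corrector step size, they obtained the iteration bound $O((1+4\kappa)(17+19\kappa)\sqrt{1+2\kappa}\,n^{3/2}\log\frac{(x^0)^{\rm T}s^0}{\varepsilon})$, in which the dependence on $\gamma$ is suppressed. We give a short, self-contained proof of this bound for the same algorithm, parameter range and cap, with the explicit constant $2\sqrt2\,\gamma^{-5/2}$. The proof rests on one identity for the right-hand side of the corrector system. An example shows that the theorem fails if the cap is omitted.

**Keywords** $P_*(\kappa)$ matrix; linear complementarity problem; Mehrotra-type algorithm; wide neighborhood; iteration complexity.

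**MR(2020) Subject Classification** 90C33; 90C51

## 1. Introduction

Mehrotra's predictor-corrector method [1] is widely used in interior-point software, but its adaptive centering parameter and second order correction complicate the worst case analysis. For linear optimization, Salahi, Peng and Terlaky [2] secured polynomial complexity by adding a safeguard. Salahi and Terlaky [3] did so by cutting the predictor step size. Li, Zhang and Zhou [4] carried the cut strategy over to $P_*(\kappa)$ linear complementarity problems (LCPs). Their main result [4, Theorem 3.12] is the bound quoted in the abstract, obtained under a cap on the corrector step size [4, (14)].

Smaller bounds are known for other algorithms. These include a safeguarded Mehrotra-type variant [5], a higher order method [6], and the short-step method of Ma, Végh and Vladu [7]. Those results do not cover the algorithm of [4], and we know of no other proof of its bound.

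In this paper we reprove the theorem of [4] at full strength. The original argument uses eight auxiliary results and then five separate estimates of the duality gap. Ours uses three short lemmas and one such estimate. We write the right-hand side of the corrector system as $\mu e-z$ and observe that
$$z=\alpha_a xs+x^as^a,$$
where $\alpha_a$ is the predictor step size and $(x^a,s^a)\ge0$ is the predicted point. Read componentwise, this gives $z\ge0$, so the corrector can be treated like an ordinary Newton direction. Summed over the components, it shows that Mehrotra's rule decreases the gap at an initial relative rate of at least $\alpha_a$, whatever the value of $\kappa$.

The outline of the proof is that of the classical long-step analysis [8]. Lemma 3.1 is standard (see [9, 10]) and is proved here for completeness. The inequality $x^as^a\ge0$ already appears in [2] and in [4, Lemma 3.1], and [4] uses it to bound one term in the expansion of a squared norm. Our contribution is to keep $z$ intact and use it in the two ways just described.

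We write $e$ for the vector of ones and $xs$ for the componentwise product of $x,s\in R^n$. Inequalities between vectors are componentwise. We also set
$$x(\alpha)=x+\alpha\Delta x,\quad s(\alpha)=s+\alpha\Delta s,\quad \mu_g=\frac{x^{\rm T}s}{n},\quad \mu_g(\alpha)=\frac{x(\alpha)^{\rm T}s(\alpha)}{n}.$$

## 2. Preliminaries

Given $M\in R^{n\times n}$ and $q\in R^n$, the LCP asks for $x,s\in R^n$ with
$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\qquad x^{\rm T}s=0. \tag{1}$$
Let $\mathcal F=\{(x,s)\ge0: s=Mx+q\}$. We assume that $M$ belongs to the following class, introduced in [9].

**Definition 2.1** *For $\kappa\ge0$, $M$ is a $P_*(\kappa)$ matrix if, whenever $v=Mu$,*
$$(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0 .$$

At a positive point $(x,s)\in\mathcal F$, the predictor direction solves
$$M\Delta x^a=\Delta s^a,\qquad s\Delta x^a+x\Delta s^a=-xs. \tag{2}$$
For a predictor step size $\alpha_a$, put
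$$x^a=x+\alpha_a\Delta x^a,\quad s^a=s+\alpha_a\Delta s^a,\quad \rho=\frac{(x^a)^{\rm T}s^a}{x^{\rm T}s},\quad z=xs+\alpha_a^2\Delta x^a\Delta s^a .$$
These quantities always refer to the current value of $\alpha_a$. The corrector direction with target $\mu=\sigma\mu_g$ solves
$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=\sigma\mu_g e-z. \tag{3}$$
Mehrotra's rule is $\sigma=\rho^3$.

## 3. Algorithm and complexity analysis

Fix $0<\gamma\le\beta<\frac1{4\kappa+3}$ and let
$$\mathcal N_\infty^-(\gamma)=\{(x,s)\in\mathcal F:\ xs\ge\gamma\mu_g e\}.$$
A point of this set is either positive or a solution of (1). We include the solutions so that the set is closed. For a given corrector direction, $\alpha_c$ denotes the largest number in $[0,1]$ such that $(x(\alpha),s(\alpha))\in\mathcal N_\infty^-(\gamma)$ for all $\alpha\in[0,\alpha_c]$.

The algorithm of [4] uses the two cut levels
$$\alpha_1=\frac1{1+\kappa}\Big(1-\Big(\frac{\gamma(t+\kappa)}{1-\gamma}\Big)^{1/3}\Big),\qquad \alpha_2=\frac1{1+\kappa}\Big(1-\Big(\frac{\beta}{1-\beta}\Big)^{1/3}\Big).$$
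Here $t=\max_i \Delta x_i^a\Delta s_i^a/(x_is_i)$, which is nonnegative by Definition 2.1. Put
$$p=\frac{17+19\kappa}{32\gamma},\qquad \theta=\sqrt{\frac{\gamma}{(1+4\kappa)n}}.$$
The acceptance threshold, written $\gamma/(4p_1n)$ in [4], and the cap [4, (14)] are
$$\tau=\frac{\gamma}{4pn\sqrt{(1+4\kappa)(2+4\kappa)}},\qquad 
\hat\alpha=\frac1p\min\Big\{\frac16\Big(1-\Big(\frac\beta{1-\beta}\Big)^{1/3}\Big),\ \frac{13\times0.37}{160(1+\kappa)},\ \frac{13\theta}{160}\Big\}.$$

**Algorithm 1**

Input: $\gamma,\beta$ as above, $\varepsilon>0$, and $(x,s)=(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$.

While $x^{\rm T}s\ge\varepsilon$, repeat the following steps.

1. (Predictor) Solve (2) and take the largest $\alpha_a\in[0,1]$ with $(x^a,s^a)\ge0$. If $(x^a)^{\rm T}s^a\le\varepsilon$, return $(x^a,s^a)$.
2. (Cut) Replace $\alpha_a$ by $\min\{\alpha_a,\alpha_1\}$.
3. (Corrector) Solve (3) with $\sigma=\rho^3$ and compute $\alpha_c$.
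4. (Safeguard) If $\alpha_c<\tau$, either keep $\alpha_a$ or replace it by $\alpha_2$, then solve (3) with $\sigma=\frac\beta{1-\beta}$ and recompute $\alpha_c$.
5. (Update) Replace $(x,s)$ by $(x(\alpha),s(\alpha))$, where $\alpha=\min\{\alpha_c,\hat\alpha\}$.

**Remark 3.1** In Step 4, the pseudocode of [4] keeps $\alpha_a$, while the analysis there replaces it by $\alpha_2$. We cover both versions. The cap is imposed in [4] just before the main theorem and is used throughout its proof. Section 4 shows that it cannot be omitted.

We need the following facts about the constants:
$$\theta<\frac{3}{5(1+\kappa)},\qquad \tau\le\frac{\gamma^2}{(2+4\kappa)n},\qquad \frac\tau4\le\hat\alpha\le\frac{\gamma\theta}{6}. \tag{4}$$
The first follows from $(4\kappa+1)(4\kappa+3)\ge3(1+\kappa)^2$. The upper bounds on $\tau$ and $\hat\alpha$ follow from $1/p\le2\gamma$ and $\sqrt{(1+4\kappa)(2+4\kappa)}\ge1+2\kappa$. Finally, since $\frac\beta{1-\beta}<\frac12$, the first two entries of the minimum exceed $\frac{0.03}{1+\kappa}>\frac\theta{20}$. Hence $p\hat\alpha\ge\theta/20$, whereas $p\tau\le\theta^2/4\le\theta/5$.

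In the three lemmas below, $(x,s)$ is a positive point of $\mathcal N_\infty^-(\gamma)$. The first applies to both Newton systems.

**Lemma 3.1** *For every $r\in R^n$, the system $Mu=v$, $su+xv=r$ has a unique solution. With $Q=\sum_i r_i^2/(x_is_i)$, it satisfies*
$$-\frac{1+4\kappa}4\,Q\le u_iv_i\le\frac{r_i^2}{4x_is_i}\quad\text{for all } i,\qquad -\kappa Q\le u^{\rm T}v\le\frac Q4 .$$

**Proof** Any solution satisfies $4x_is_iu_iv_i\le(s_iu_i+x_iv_i)^2=r_i^2$. Thus the sum $T$ of the positive products $u_iv_i$ is at most $Q/4$. By Definition 2.1, the negative products sum to at least $-(1+4\kappa)T$. This gives all the inequalities. For $r=0$ they force $uv=0$, which together with $su+xv=0$ gives $u=v=0$. So the square system is nonsingular. □

Taking $r=-xs$, we obtain
$$-\frac{1+4\kappa}{4}\,n\mu_g\le\Delta x_i^a\Delta s_i^a\le\frac{x_is_i}4,\qquad (\Delta x^a)^{\rm T}\Delta s^a\ge-\kappa n\mu_g. \tag{5}$$

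Call $\alpha_a$ *admissible* if $0\le\alpha_a\le\frac1{1+\kappa}$ and $(x^a,s^a)\ge0$. Every nonnegative number below an admissible one is admissible.

**Lemma 3.2** *If $\alpha_a$ is admissible, then*
$$0\le z\le\tfrac54xs,\qquad e^{\rm T}z=(\alpha_a+\rho)n\mu_g,\qquad 0\le\rho\le1,\qquad \alpha_a+\rho\ge1-\kappa\alpha_a^2\ge\tfrac34 .$$

**Proof** By (2), $x^as^a=(1-\alpha_a)xs+\alpha_a^2\Delta x^a\Delta s^a$, that is,
$$z=\alpha_axs+x^as^a. \tag{6}$$
This gives $z\ge0$ and the formula for $e^{\rm T}z$. Clearly $\rho\ge0$. The definition of $z$ and (5) give $z\le(1+\alpha_a^2/4)xs$ and $e^{\rm T}z\ge(1-\kappa\alpha_a^2)n\mu_g$. Therefore
$$1-\kappa\alpha_a^2\le\alpha_a+\rho\le1+\alpha_a^2/4.$$
The remaining claims follow from $\alpha_a\le1$ and $\kappa\alpha_a^2\le\kappa/(1+\kappa)^2\le\frac14$. □

The next lemma treats the correctors of Steps 3 and 4 together.

**Lemma 3.3** *Let $\alpha_a$ be admissible, let $0\le\sigma\le1$, and let $(\Delta x,\Delta s)$ solve (3). Then, for $\alpha\ge0$,*
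$$\frac{\mu_g(\alpha)}{\mu_g}\le1-\alpha(\alpha_a+\rho-\sigma)+\frac{\alpha^2}{2\gamma}. \tag{7}$$
*If moreover $\sigma\ge\frac\gamma{1-\gamma}$, then $\alpha_c\ge\tau$.*

**Proof** Apply Lemma 3.1 with $r=\sigma\mu_ge-z$. Since $0\le z\le\frac54xs$ and $\gamma<\frac13$,
$$Q\le\sum_i\frac{\mu_g^2+z_i^2}{x_is_i}\le\Big(\frac1\gamma+\frac{25}{16}\Big)n\mu_g\le\frac{2n\mu_g}{\gamma}.$$
Averaging the components of
$$x(\alpha)s(\alpha)=xs+\alpha(\sigma\mu_ge-z)+\alpha^2\Delta x\Delta s$$
now gives (7).

Suppose that $(1-\gamma)\sigma\ge\gamma$ and $0\le\alpha\le\tau$. By (4), $\alpha<\frac1{18}$, and the same expansion yields
$$\frac{x_i(\alpha)s_i(\alpha)}{\mu_g}\ge\Big(1-\frac54\alpha\Big)\gamma+\alpha\Big(\sigma-\frac{\alpha(1+4\kappa)n}{2\gamma}\Big)>0. \tag{8}$$
The last inequality uses (4) and $\sigma\ge\gamma$. By continuity, $x(\alpha)$ and $s(\alpha)$ stay positive on $[0,\tau]$. Subtracting $\gamma$ times (7) from (8), and using $\alpha_a+\rho\ge\frac34$ and (4), we get
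$$\frac{x_i(\alpha)s_i(\alpha)-\gamma\mu_g(\alpha)}{\mu_g}\ge\alpha\Big((1-\gamma)\sigma-\frac\gamma2-\frac{\alpha(2+4\kappa)n}{2\gamma}\Big)\ge0 .$$
Hence $\alpha_c\ge\tau$. □

We can now prove the main theorem of [4].

**Theorem 3.4** *Let $M$ be a $P_*(\kappa)$ matrix, let $0<\gamma\le\beta<\frac1{4\kappa+3}$, and let $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$ with $(x^0)^{\rm T}s^0>\varepsilon>0$. Then Algorithm 1 returns a point of $\mathcal F$ with $x^{\rm T}s\le\varepsilon$ within*
$$\Big\lceil 2\sqrt2\,\gamma^{-5/2}(1+4\kappa)(17+19\kappa)\sqrt{1+2\kappa}\;n^{3/2}\log\frac{(x^0)^{\rm T}s^0}{\varepsilon}\Big\rceil$$
*iterations.*

**Proof** Consider an iteration that does not stop in Step 1. We first show that after Step 2, $\alpha_a$ is admissible and at least $\theta/3$.

If Step 1 gives $\alpha_a<\frac12$, then $x_i^as_i^a=0$ for some $i$. By (5),
$$\frac{\gamma\mu_g}2\le(1-\alpha_a)x_is_i=-\alpha_a^2\Delta x_i^a\Delta s_i^a\le\alpha_a^2\,\frac{1+4\kappa}4\,n\mu_g,$$
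so $\alpha_a\ge\theta$. Thus Step 1 always gives $\alpha_a\ge\min\{\frac12,\theta\}\ge\frac\theta3$. Also $t\le\frac14$ by (5), so
$$0\le\frac{\gamma(t+\kappa)}{1-\gamma}\le\frac{\kappa+1/4}{4\kappa+2}<\Big(\frac23\Big)^3 .$$
Hence $\frac\theta3\le\frac1{3(1+\kappa)}\le\alpha_1\le\frac1{1+\kappa}$, and the assertion follows.

Next we show that the direction used in Step 5 has $\alpha_a$ admissible, $0\le\sigma\le1$, and
$$\alpha_c\ge\tau,\qquad \alpha_a+\rho-\sigma\ge\theta/3. \tag{9}$$

If the safeguard is not called, this is immediate from $0\le\sigma=\rho^3\le\rho\le1$.

If it is called, Lemma 3.3 shows that $\rho^3<\frac\gamma{1-\gamma}\le\frac\beta{1-\beta}$ in Step 3. Since $\rho\ge1-(1+\kappa)\alpha_a$ by Lemma 3.2, we have $0<\alpha_2<\alpha_a$. So both choices in Step 4 are admissible. The new $\sigma$ lies in $[\frac\gamma{1-\gamma},\frac12)$. Lemma 3.3 therefore gives $\alpha_c\ge\tau$, and Lemma 3.2 gives $\alpha_a+\rho-\sigma\ge\frac14\ge\frac\theta3$. This proves (9).

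The new iterate lies in $\mathcal N_\infty^-(\gamma)$, and by (4) and (9) the step size satisfies $\tau/4\le\alpha\le\gamma\theta/6$. From (7) and (9),
$$\frac{\mu_g(\alpha)}{\mu_g}\le1-\frac{\alpha\theta}3+\frac{\alpha\theta}{12}\le1-\frac{\tau\theta}{16}<\exp\Big(-\frac{\tau\theta}{16}\Big).$$
The theorem follows, because
$$\frac{16}{\tau\theta}=2\sqrt2\,\gamma^{-5/2}(1+4\kappa)(17+19\kappa)\sqrt{1+2\kappa}\;n^{3/2}.\qquad\square$$

**Remark 3.2** The factor $\gamma^{-5/2}$ is also present in [4], where the $O$-notation absorbs it: the relative decrease in case 3) of the proof there is a constant multiple of $\tau\theta$. Our argument also covers a call of the safeguard when Step 2 makes no cut, a case not listed in that proof.

## 4. An example

The following result is not used in the proof above. It explains why the cap belongs in the statement of the theorem.

**Proposition 4.1** *There are $\kappa>4$, a positive definite (hence $P_*(\kappa)$) matrix $M\in R^{3\times3}$, and valid inputs with $q=0$ for which Algorithm 1, with $\alpha=\alpha_c$ in Step 5, never stops and $x^{\rm T}s\to\infty$.*

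**Proof** Start at $x=(1,21,85)^{\rm T}$, $s=(21,1,17)^{\rm T}$, with $\varepsilon=1$. Then $xs=(21,21,1445)^{\rm T}$ and $\mu_g=1487/3$.

Define $M$ by $Me=\frac{39}{107}e$, and on the plane $e^\perp$ as the scaled rotation that takes the projection of $x$ to that of $s$. Then $Mx=s$. The two projections have inner product $1487-107\cdot39/3=96>0$, so $u^{\rm T}Mu>0$ for $u\ne0$. The cyclic shift $Pu=(u_2,u_3,u_1)^{\rm T}$ is a rotation about $e$, so $MP=PM$. Direct calculation gives
$$s(Px)+x(Ps)=(442,442,1802)^{\rm T}=\tfrac{85}{89}(xs+c\mu_ge),\qquad c=\tfrac{6627}{7435}. \tag{10}$$

By the intermediate value theorem, some $a\in(0,\frac1{10})$ satisfies $(1-a/2)^6=c(1-a^2/4)$. Set
$$\kappa=\frac1{2a}-1>4,\qquad \gamma=\beta=\frac1{8\kappa+3}<\frac1{35},\qquad \lambda=\frac{89}{85}\Big(1-\frac{a^2}4\Big)>1 .$$
Since $\gamma\mu_g<21$, the starting point lies in $\mathcal N_\infty^-(\gamma)$.

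The predictor direction is $(-x/2,-s/2)$. So Step 1 gives $\alpha_a=1$, with predicted gap $x^{\rm T}s/4>\varepsilon$. Here $t=\frac14$ and $\alpha_1=a$. After the cut, $\sigma=(1-a/2)^6$ and $z=(1+a^2/4)xs$. By (10), the solution of (3) is
$$\Delta x=\lambda Px-x,\qquad \Delta s=\lambda Ps-s .$$
For $0\le\alpha\le1$, the point $(x(\alpha),s(\alpha))$ is positive, and $x(\alpha)s(\alpha)$ is a nonnegative combination of $xs$, $P(xs)$ and the vector in (10). In each of these three vectors, every entry is at least $\gamma$ times the mean. Hence $\alpha_c=1$, and the next iterate is $\lambda(Px,Ps)$.

The update commutes with $P$ and with positive scaling. The $k$-th iterate is therefore $\lambda^k(P^kx,P^ks)$, with gap $1487\lambda^{2k}$, and neither stopping test is ever met. □

The value of $\kappa$ in this example is larger than $M$ requires, which the hypotheses of the theorem allow.

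## 5. Conclusion

We have proved the iteration bound of [4], under the same step size cap, from identity (6) and one standard estimate for Newton systems. The identity removes the expansion of the corrector norm and the case distinction on $\kappa$, and it lets one lemma serve both Mehrotra's step and the safeguard. With the cap omitted, the duality gap can grow without bound.
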